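\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\comp}{\mathsf{Comp}}
\newcommand{\voc}{\mathsf{voc}}
\newcommand{\lm}{\mathsf{lm}}
\newcommand{\aux}{\mathsf{Aux}}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{A Short Proof of the Embedding of\\ Open Logic Programs into ASP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open logic program leaves some of its predicates, and part of its
vocabulary, to be specified later. Bonatti (2002) translated each open
program into one normal program, and stated that the stable models of
the translation are, up to auxiliary atoms, those of the completions of
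the open program.

We give a short, self-contained proof, by showing that one fixpoint
equation describes both families of models. Function symbols, infinite
programs and partially defined open predicates are allowed. The printed
statement needs two corrections, and we show that both are necessary.
Its ``if'' direction must specify the auxiliary atoms. Moreover, a
program without open predicates must have no spare function symbols;
discarding them does not change its completions. The correspondence
between open programs and abduction over a fixed domain follows from
the same equation.
\end{abstract}

\section{Introduction}

Open logic programs \cite{Bo01} model specifications that must be
checked before all their parts are known, such as a security policy
whose users have not yet been fixed. A \emph{completion} supplies the
missing part. It adds rules for designated \emph{open predicates}, and
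in doing so it may mention new individuals.

Bonatti \cite{Bo02} related this formalism to abduction under
generalized stable models \cite{KM90} and to answer set programming
(ASP). His main result, Theorem~4.6, says that a single normal program
$\Pi(P,F,O)$ captures the stable models of all completions, although
their Herbrand domains differ. His reduction of open inference to ASP
and his complexity bounds rest on this theorem.

The theorem is printed without proof. The paper traces the translation
to a representation lemma, which replaces the added rules by ground
facts. The natural proof along those lines would apply that lemma,
evaluate the domain predicates with the splitting theorem \cite{LT94},
and invoke the translation of abducibles into negative cycles
\cite{SI91}. It would need a further step for partially defined open
predicates, whose atoms cannot in general be split off from the rest of
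the program. It would also need a repair, because the representation
lemma fails when completions may add individuals
(Example~\ref{ex:facts}). Bonatti continued this line of work in
\cite{Bo03,Bo04}. We have not been able to consult those two papers, so
our comparison is with the route just described.

We replace all these steps with one equation. Our contributions are as
follows.

\begin{itemize}
\item We show that the equation describes the stable models of the
completions (Lemma~\ref{lem:comp}) and those of the translation
(Lemma~\ref{lem:pi}). The first proof consists of two inclusions and an
explicit completion. The second computes one least model. Only the
definition of a stable model is used.

\item We obtain the embedding theorem (Theorem~\ref{thm:main}) with an
exact description of the auxiliary atoms. The one hypothesis is that
there is an open predicate or there are no spare function symbols. Every
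open program can be put in this form without changing its completions.
The statement printed in \cite{Bo02} omits this hypothesis and leaves
the auxiliary atoms unconstrained. Each omission makes it false
(Example~\ref{ex:nec}).

\item The other theorem of \cite{Bo02}, on abduction over a fixed
domain, becomes a special case of the equation (Theorem~\ref{thm:abd}).
\end{itemize}

The ingredients have known sources. The translation is Bonatti's, and so
is the idea of replacing the added rules by the open atoms that are
true. Over a fixed domain, our equation is essentially the semantics of
programs with input atoms \cite{OJ08,LT11}, except that we let those
atoms occur in rule heads. Enlarging a signature with tautological rules
is a standard device; see \cite[Section~3.3]{OJ08}.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:abd}
introduces the equation and applies it to completions and abduction.
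Section~\ref{sec:asp} proves the embedding, and Section~\ref{sec:conc}
concludes.

\section{Preliminaries}\label{sec:prel}

A \emph{program} is a possibly infinite set of normal rules. Constants
count as 0-ary function symbols, and $\voc(R)$ is the set of function
symbols occurring in a program $R$. For a set $\Sigma$ of function
symbols, $H_\Sigma$ is the set of ground terms over $\Sigma$, and
$R_\Sigma$ is the set of ground instances of rules of $R$ whose
variables take values in $H_\Sigma$.\footnote{If $\Sigma$ has no
constant, then $H_\Sigma=\emptyset$. This is the convention that the
translation implements, since it supplies no default individual. The
convention is immaterial for open programs that contain a constant.}

For a set $M$ of ground atoms, the \emph{reduct} $R_\Sigma^M$ is obtained
from $R_\Sigma$ by deleting each rule with a literal $\neg a$ such that
$a\in M$, and erasing the remaining negative literals. For a
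negation-free ground program $G$, $\lm(G)$ is the least set closed under
$G$, that is, the set of atoms derivable from $G$. It does not change if
we delete rules with an underivable body atom, or erase derivable atoms
from bodies. The set $M$ is a \emph{stable model} of $R$ if
$M=\lm(R_{\voc(R)}^M)$ \cite{GL88}. Thus, as in \cite{Bo02}, each
program is instantiated over its own symbols.

An \emph{open program} $\tup{P,F,O}$ consists of a program $P$, a set $F$
of spare function symbols disjoint from $\voc(P)$, and a set $O$ of open
predicates. The open predicates may occur anywhere in $P$. A
\emph{vocabulary} is a set $\Sigma$ with
\[
  \voc(P)\subseteq\Sigma\subseteq\voc(P)\cup F ,
\]
and $O_\Sigma$ is the set of atoms with predicate in $O$ and arguments in
$H_\Sigma$. A \emph{completion} is a program $P'\supseteq P$ such that
$\voc(P')$ is a vocabulary and each rule of $P'\setminus P$ has an open
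predicate in its head. The completions form the set $\comp(P,F,O)$.

A sentence is evaluated in a stable model of $R$ by taking its members as
the true ground atoms and letting quantifiers range over $H_{\voc(R)}$.
We write $\tup{P,F,O}\models^c Q$ if $Q$ holds in some stable model of
some completion, and $\tup{P,F,O}\models^s Q$ if $Q$ holds in every
stable model of every completion.

An \emph{abduction framework} $\tup{T,A}$ consists of a program $T$ and a
set $A$ of predicates. Its \emph{generalized stable models} are the
stable models of the programs $T\cup E$ with $E\subseteq A_{\voc(T)}$
\cite{KM90}.

\section{Open programs and abduction}\label{sec:abd}

A completion affects $P$ in two ways: it makes open atoms true, and it
determines the domain. Facts reproduce the first effect, but not always
the second.

\begin{example}\label{ex:facts}
Take $P=\{p(a),\ q\leftarrow\neg p(X)\}$, $F=\{b\}$ and $O=\{r\}$, as in
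\cite[Example~4.5]{Bo02}. The completion $P\cup\{r(b)\leftarrow r(b)\}$
has the stable model $\{p(a),q\}$. This model has no open atom, so a
completion by ground facts that had it as a stable model would be $P$
itself. But the only stable model of $P$ is $\{p(a)\}$. Hence ground
facts do not suffice, contrary to \cite[Lemma~3.1]{Bo02}.
\end{example}

We therefore record the vocabulary separately from the model.

\begin{definition}
A \emph{solution} of $\tup{P,F,O}$ is a pair $(\Sigma,N)$, where $\Sigma$
is a vocabulary and $N$ is a set of ground atoms such that
\begin{equation}\tag{$*$}\label{eq}
  N=\lm\bigl(P_\Sigma^N\cup(N\cap O_\Sigma)\bigr).
\end{equation}
\end{definition}

By \eqref{eq}, each atom of $N$ has its predicate in $P$ or $O$, and its
arguments in $H_\Sigma$.

\begin{lemma}\label{lem:comp}
Suppose that $O\neq\emptyset$ or $F=\emptyset$. Then $(\Sigma,N)$ is a
solution iff $N$ is a stable model of a completion $P'$ with
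$\voc(P')=\Sigma$.
\end{lemma}

\begin{proof}
Let $L$ be the right-hand side of \eqref{eq}.

(If) We have $N=\lm(G)$, where $G=(P')_\Sigma^N\supseteq P_\Sigma^N$. So
$N$ is closed under $P_\Sigma^N$, and hence $L\subseteq N$. A rule of
$G\setminus P_\Sigma^N$ has its head in $O_\Sigma$. If its body lies in
$L\subseteq N$, then its head lies in $N\cap O_\Sigma\subseteq L$. So $L$
is closed under $G$, and hence $N\subseteq L$.

(Only if) Let $P'$ consist of $P$, the facts $N\cap O_\Sigma$, and a rule
\[
  o\leftarrow o,\ e(f(x_1,\ldots,x_n))
\]
for each $n$-ary $f\in\Sigma\cap F$. Here $e$ is any unary predicate, and
$o$ is an atom with an open predicate and only variables as arguments;
if $F=\emptyset$, no such rule is needed. Then $P'$ is a completion with
$\voc(P')=\Sigma$. Every set is closed under the instances of the
displayed rules, so $\lm((P')_\Sigma^N)=L=N$.
\end{proof}

The case $F=\emptyset$ gives \cite[Theorem~3.2]{Bo02}.

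\begin{theorem}\label{thm:abd}
The generalized stable models of $\tup{T,A}$ are exactly the stable
models of the programs in $\comp(T,\emptyset,A)$.
\end{theorem}

\begin{proof}
The only vocabulary is $\Sigma=\voc(T)$. Each $T\cup E$ with
$E\subseteq A_\Sigma$ is a completion. Conversely, a stable model $N$ of
a completion satisfies \eqref{eq}, which says that $N$ is a stable model
of $T\cup(N\cap A_\Sigma)$.
\end{proof}

\section{Open programs and ASP}\label{sec:asp}

The translation guesses a vocabulary, builds its ground terms, and
guesses open atoms over them. It uses new predicates $U$, $S$, $\bar S$
and $\bar p$ (for $p\in O$), which we call \emph{auxiliary}, as we do
their atoms. It also uses a distinct new constant $\hat f$ to name each
function symbol $f$. We abbreviate $U(x_1),\ldots,U(x_n)$ to the
\emph{guard} $U(\vec x)$. For an open atom $a=p(\vec t\,)$ we write
$\bar a$ for $\bar p(\vec t\,)$.

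\begin{definition}[{\cite[Definition~4.3]{Bo02}}]
The program $\Pi(P,F,O)$ has the rules
\begin{align}
& h\leftarrow B,\,U(\vec x)
  && (h\leftarrow B)\in P, \label{r:p}\\
& U(f(\vec x))\leftarrow U(\vec x),\,S(\hat f)
  && f\in\voc(P)\cup F, \label{r:u}\\
& S(\hat f)
  && f\in\voc(P), \label{r:s}\\
& S(\hat f)\leftarrow\neg\bar S(\hat f), \quad
  \bar S(\hat f)\leftarrow\neg S(\hat f)
  && f\in F, \label{r:f}\\
& p(\vec x)\leftarrow\neg\bar p(\vec x),\,U(\vec x), \quad
  \bar p(\vec x)\leftarrow\neg p(\vec x),\,U(\vec x)
  && p\in O. \label{r:o}
\end{align}
In \eqref{r:p}, $\vec x$ lists the variables of $h\leftarrow B$. The
\emph{projection} $M|_{P,F,O}$ consists of the atoms
$p(t_1,\ldots,t_n)\in M$ such that $p$ occurs in $P$ or $O$ and every
$U(t_i)$ is in $M$.
\end{definition}

The auxiliary atoms that go with a pair $(\Sigma,N)$ are
\begin{align*}
\aux(\Sigma,N)={}&\{S(\hat f)\mid f\in\Sigma\}
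   \cup\{\bar S(\hat f)\mid f\in F\setminus\Sigma\}\\
 &\cup\{U(t)\mid t\in H_\Sigma\}
   \cup\{\bar a\mid a\in O_\Sigma\setminus N\}.
\end{align*}

\begin{lemma}\label{lem:pi}
The stable models of $\Pi(P,F,O)$ are exactly the sets
$N\cup\aux(\Sigma,N)$, where $(\Sigma,N)$ is a solution.
\end{lemma}

\begin{proof}
A set of either kind contains exactly one of $S(\hat f)$ and
$\bar S(\hat f)$ for each $f\in F$. For a stable model, this is because
$\bar S(\hat f)\leftarrow\neg S(\hat f)$ is the only rule for
$\bar S(\hat f)$. So let $M$ be any set with this property, let $N$ be
its non-auxiliary part, and put
\[
  \Sigma=\voc(P)\cup\{f\in F\mid S(\hat f)\in M\},\qquad
  E=\{a\in O_\Sigma\mid\bar a\notin M\}.
\]
If $M$ comes from a solution, then $(\Sigma,N)$ is that solution.

Let $G$ be the reduct with respect to $M$ of the ground instantiation of
$\Pi(P,F,O)$. In $G$, rules \eqref{r:s} and \eqref{r:f} become the facts
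$S(\hat f)$ for $f\in\Sigma$ and $\bar S(\hat f)$ for
$f\in F\setminus\Sigma$. By induction on $t$, rules \eqref{r:u} then
derive $U(t)$ iff $t\in H_\Sigma$. We may therefore keep only the
instances of \eqref{r:p} and \eqref{r:o} over $H_\Sigma$, and erase their
guards. What remains of \eqref{r:p} is $P_\Sigma^N$. What remains of
\eqref{r:o} is the facts $E$ and the facts $\bar a$ for
$a\in O_\Sigma\setminus N$. Hence
\[
  \lm(G)=\lm(P_\Sigma^N\cup E)\ \cup\ \aux(\Sigma,N).
\]
Comparing auxiliary and non-auxiliary atoms separately, we see that
$M=\lm(G)$ iff
\[
  M=N\cup\aux(\Sigma,N) \quad\text{and}\quad N=\lm(P_\Sigma^N\cup E).
\]
The first equality gives $E=N\cap O_\Sigma$, which turns the second into
\eqref{eq}.
\end{proof}

The two lemmas together are the embedding theorem.

\begin{theorem}\label{thm:main}
Let $\tup{P,F,O}$ be an open program with $O\neq\emptyset$ or
$F=\emptyset$. A set $M$ is a stable model of $\Pi(P,F,O)$ iff there are
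$P'\in\comp(P,F,O)$ and a stable model $M'$ of $P'$ such that
\[
  M=M'\cup\aux(\voc(P'),M').
\]
In that case $M|_{P,F,O}=M'$. In particular, the projections of the
stable models of $\Pi(P,F,O)$ are exactly the stable models of the
completions.
\end{theorem}

\begin{proof}
The equivalence follows from Lemmas~\ref{lem:pi} and~\ref{lem:comp}. The
projection removes all auxiliary atoms. It keeps all atoms of $M'$,
since their predicates are in $P$ or $O$ and their arguments are in
$H_{\voc(P')}$.
\end{proof}

No open program is left out. If $O=\emptyset$, then
$\comp(P,F,O)=\{P\}=\comp(P,\emptyset,\emptyset)$, so the theorem applies
with $\Pi(P,\emptyset,\emptyset)$ as the translation.

The reduction of open inference to ASP \cite[Corollary~4.7]{Bo02}
follows, with the range of quantifiers made explicit. Let $Q^U$ be $Q$
with its quantifiers restricted to $U$; thus $Q^U=Q$ if $Q$ is ground.

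\begin{corollary}\label{cor:inf}
Suppose that $O\neq\emptyset$ or $F=\emptyset$, and let $Q$ be a sentence
without auxiliary predicates.
\begin{enumerate}
\item $\tup{P,F,O}\models^c Q$ iff $Q^U$ holds in some stable model of
$\Pi(P,F,O)$.
\item $\tup{P,F,O}\models^s Q$ iff $Q^U$ holds in every stable model of
$\Pi(P,F,O)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, $M$ and $M'$ agree on non-auxiliary atoms, and
the extension of $U$ in $M$ is the Herbrand domain of $P'$. So $Q$ holds
in $M'$ iff $Q^U$ holds in $M$.
\end{proof}

Theorem~4.6 of \cite{Bo02} has no hypothesis on $F$ and $O$, and its
right-hand side asks only that $M|_{P,F,O}=M'$. Both of our changes are
needed.

\begin{example}\label{ex:nec}
Let $P$ and $F$ be as in Example~\ref{ex:facts}.
\begin{enumerate}
\item Let $O=\{r\}$ and $M=\{p(a),U(a)\}$. The projection of $M$ is
$\{p(a)\}$, a stable model of the completion $P$. Yet $M$ is not a stable
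model of $\Pi(P,F,O)$, as it lacks the fact $S(\hat a)$. So the ``if''
direction fails for arbitrary $M$. Its intended content, that every
stable model of a completion is the projection of \emph{some} stable
model of the translation, is part of Theorem~\ref{thm:main}.

\item Let $O=\emptyset$. The pair $(\{a,b\},\{p(a),q\})$ is a solution.
By Lemma~\ref{lem:pi}, $\Pi(P,F,O)$ has a stable model with projection
$\{p(a),q\}$. But the only completion is $P$, whose only stable model is
$\{p(a)\}$. So the ``only if'' direction fails without the hypothesis.
\end{enumerate}
\end{example}

\section{Summary and Conclusions}\label{sec:conc}

A stable model of a completion amounts to a vocabulary together with a
set of atoms satisfying \eqref{eq}, provided that $O\neq\emptyset$ or
$F=\emptyset$. A stable model of the translation amounts to the same
data, with the vocabulary and the false open atoms written out in
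auxiliary predicates. This proves the corrected embedding theorem
(Theorem~\ref{thm:main}) and the reduction of credulous and skeptical
open inference to ASP (Corollary~\ref{cor:inf}).

The argument treats one stable model at a time, and does not record which
models belong to the same completion. It therefore does not address the
mixed forms of open inference of \cite{Bo01,Bo02}, which depend on that
grouping.

\end{document}
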